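# Hardness of Properly Learning Gaussian Location Mixtures under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove conditional lower bounds for a task that the EM algorithm is meant to solve: fitting a mixture of normal distributions whose covariance eigenvalues are at least 1, using any number of components. Under the randomized exponential time hypothesis (ETH), no algorithm running in time $\mathrm{poly}(k,d,1/\epsilon)$ finds such a mixture within total variation distance $\epsilon$ of the source of its data. This holds even when the data are independent samples from a mixture of $k$ identity-covariance normal distributions in dimension $d\le\log k$.

For $n$ arbitrary data points, and under randomized Gap-ETH, we determine how well the maximum likelihood can be approximated in polynomial time. The average log-likelihood can be brought within $\delta\log n$ of its optimum for every fixed $\delta>0$, but not within $o(\log n)$. The eigenvalue bound is essential: if the output may use covariance $(1-\eta)I$, for a small fixed $\eta>0$, then the same optimum can be matched up to $\epsilon$ in time $\mathrm{poly}(n,d,1/\epsilon)$.

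## 1. Introduction

A standard way to cluster points in $\mathbb{R}^d$ is to fit a mixture of normal distributions to them. The EM algorithm and Lloyd's algorithm do this by improving a mixture iteratively. Kishore [18] studied how to accelerate each iteration in versions of these algorithms that create components as needed and keep the covariance eigenvalues above a fixed floor. Faster iterations leave a more basic question open: can polynomially many iterations, or any other efficient procedure, produce a good mixture?

In this paper, we show that they cannot in general, under standard hypotheses about 3-SAT. We scale the floor to 1 and call a mixture *admissible* if it respects this floor. Its number of components is unrestricted. We prove three results.

1. Suppose that the data are independent samples from a mixture of $k$ identity-covariance normal distributions. Under randomized ETH, no polynomial-time algorithm finds an admissible mixture within total variation distance $k^{-\gamma}$ of the truth, for any fixed $\gamma>0$. Maximizing the likelihood of $n$ such samples to accuracy $n^{-\gamma}$ is also hard (Theorem 1).

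2. On arbitrary data, one component per point gives an average log-likelihood within $\log n$ of the optimum. Under randomized Gap-ETH, no polynomial-time algorithm improves this error to $o(\log n)$. Under the same hypothesis, a model error of $1/\mathrm{polylog}\,k$ puts even total variation distance $0.99$ out of reach (Theorem 2).

3. Error $\delta\log n$ is achievable in polynomial time for every fixed $\delta>0$. So is any inverse polynomial error, if the output may go below the floor by a constant factor (Theorem 3).

Earlier negative results cover other settings. Maximum likelihood is NP-hard when the number of components is prescribed and the data are adversarial [26], but the problem becomes concave once that number is free [19]. Bad local maxima [16] obstruct particular algorithms. The statistical query and lattice-based lower bounds for learning mixtures [7, 3, 12] use components that are very thin in an unknown direction. We know of no earlier superpolynomial lower bound for fitting identity-covariance mixtures with a free number of components that holds on samples from the model, or at constant error per point.

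On the positive side, polynomially many samples suffice to learn these mixtures if time exponential in $k$ is allowed [1]. Their densities can be estimated in quasi-polynomial time [5]. For faster density estimation, where the answer is not required to be a mixture, see [6, 9]. Certified algorithms for the maximum-likelihood mixture are given in [24, 11].

Our proof turns a satisfying assignment of a formula into a mixture that can be sampled very accurately *without knowing the assignment*. The centers of any good fit nevertheless encode an assignment that is satisfying, or nearly so. The secret sharing that we use follows zero-knowledge PCPs [17] and private circuits [15]. The passage from noise to random probing follows [10], and locally simulatable proofs were used for a hardness result in [2]. The main difficulty is that a formula with $N$ variables must fit into an arbitrarily small multiple of $N$ dimensions, while secret sharing makes it longer. We resolve this by using two kinds of coordinates, which leak at very different rates.

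Our lower bounds apply only to algorithms that output admissible mixtures, and they exclude polynomial time without giving an explicit rate. We leave open whether constant total variation error is hard on exact samples.

## 2. Mixtures and discrete Gaussians

Let $\phi_v$ be the density of $N(0,vI)$, in a dimension given by context, and let $\phi=\phi_1$. Logarithms are natural. A *location mixture* is a finite mixture of normal distributions with covariance $I$. An *admissible mixture* is a finite mixture $p=\sum_j\pi_jN(\mu_j,C_j)$ with every $C_j\succeq I$. We can write it as $p=G*\phi$, where the *mixing distribution* $G=\sum_j\pi_jN(\mu_j,C_j-I)$ is easy to sample.

Given data $x_1,\dots,x_n$, we define

$$\ell(p)=\frac1n\sum_i\log p(x_i),\qquad \mathrm{OPT}=\max_G\ \ell(G*\phi),$$

where $G$ ranges over all probability distributions. A location mixture attains this maximum [19].

Our lower bounds concern randomized algorithms in the bit model that succeed with probability $2/3$. They read real samples through their binary digits and output rational parameters.

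We store a symbol in a real coordinate by choosing a coset of a fine lattice.

**Definition 1 (symbol encoding).** Let $r\ge2$ be an integer, let $0<\theta\le1/20$, and put $h=\pi/\sqrt{\log(1/\theta)}$. The encoding of $a\in\{0,\dots,r-1\}$ with parameter $\theta$ is the distribution $\nu_a$ on $h(\mathbb{Z}+a/r)$ with weights proportional to $e^{-\mu^2/2}$.

We need two lemmas.

**Lemma 1.** *The encodings have the following properties.*

1. *$\nu_a*\phi=(1-6\theta)\phi_2+6\theta\rho_a$, where $\rho_a$ is a probability density between $\frac12\phi_2$ and $\frac32\phi_2$. Also, $E_{\nu_a}e^{\mu^2/4}\le2$.*
2. *There are trigonometric polynomials $K_a\ge0$ with $\sum_aK_a=1$ on $\mathbb{R}$ and $K_a=1$ on the support of $\nu_a$. There are real functions $\tilde K_a$ with $\tilde K_a*\phi=K_a$ and $|\tilde K_a|\le\theta^{-2(r-1)^2}$.*

**Lemma 2.** *Let $G$ be a distribution on $\mathbb{R}^d$ with $E_Ge^{\|\mu\|^2/4}\le2^d$, and let $B\ge16$ be an integer. Some location mixture with at most $(30B)^d$ components is within total variation distance $e^{-Bd/8}$ of $G*\phi$.*

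The first part of Lemma 1 is a form of lattice smoothing [22]: a noisy coordinate depends on its symbol only with probability $6\theta$. The second part says that the symbol can still be read in expectation. Lemma 2 is a standard moment-matching argument (see [27]). For large $B$, its error is an arbitrarily high inverse power of the bound on the number of components. Both lemmas are proved in the appendix.

## 3. Secret sharing

We consider 3-CNF formulas with $N$ variables, each occurring in at most $\Delta$ clauses. Short clauses are padded by repeating a literal. The task is to distinguish satisfiable formulas from formulas in which every assignment violates at least $U$ clauses. Our two hypotheses are:

- **Randomized ETH.** For some $\Delta$ and $\sigma>0$, no randomized algorithm does this in time $O(2^{\sigma N})$ with $U=1$.
- **Randomized Gap-ETH** [8, 20]. The same holds with $U=\zeta N$, for some $\zeta\in(0,1)$.

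The bound on occurrences loses no generality, by sparsification [13] and linear-size degree reduction [23].

Our construction has two integer parameters $s$ and $b$, which are constants. We take $N$ to be sufficiently large. In Sections 3 and 4, hidden constants may depend on $\Delta$, $s$ and $b$, but not on $N$ or $\theta$.

We first replace the formula by a system of equations over $\mathbb{F}_2$. We call the unknowns *wires* and the equations *checks*.

1. Each variable $v$ has $2s$ wires $z_{v,1},\dots,z_{v,2s}$, its *shares*. Their sum $z_v$ is the value of $v$.

2. Fix a clause, and let $v$ be the variable of its $t$th literal. Put $f_{t,i}=z_{v,i}$, except that we add 1 to $f_{t,1}$ if the literal is positive. Then $\sum_if_{t,i}=1$ exactly when the literal is false.

3. The clause owns a copy of the grid graph on $\{1,\dots,2s\}^3$, with one wire on each edge. The check at node $(i_1,i_2,i_3)$ requires the incident edge wires to sum to the *demand* $f_{1,i_1}f_{2,i_2}f_{3,i_3}$.

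There are $W\le26s^3\Delta N$ wires, and each check involves at most 9 of them.

The demands of a clause sum to $\prod_t\sum_if_{t,i}$, which is 0 exactly when the clause is satisfied. On a connected graph, demands over $\mathbb{F}_2$ can be met exactly when they sum to 0, and the solutions then form a coset of the cycle space. In particular, each violated clause causes a failed check.

The *honest wires* for a satisfying assignment $z$ are random. The shares of each variable are uniform subject to their sum. The edge wires of each clause are a fixed solution for its demands, plus a uniform element of the cycle space. The wires of one clause are defined whenever $z$ satisfies that clause.

**Lemma 3.** *Let $T$ be a set of fewer than $s$ wires. The honest wires in $T$ have the same joint distribution for all assignments that satisfy the clauses owning an edge in $T$.*

*Proof.* Fix such a clause, and let $T'$ be its edges in $T$. Call a plane $\{i_t=i\}$ of the grid *damaged* if it contains an edge of $T'$. Each edge lies in two planes, so every direction has an undamaged plane. Planes of different directions intersect. Hence, after deleting $T'$, all undamaged planes lie in one connected component, which we call the main component.

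Given the shares, the wires in $T'$ are uniform over the values that extend to a solution. These values are described by one equation for each component: the edges leaving it must sum to its total demand. Since all demands sum to 0, the equation for the main component follows from the others.

A node outside the main component lies in three damaged planes. So the conditional distribution of the wires in $T'$ depends only on those $f_{t,i}$ for which $\{i_t=i\}$ is damaged.

Different clauses are independent given the shares. Counting also the shares in $T$ itself, at most $2|T|<2s$ shares matter. These are uniform and independent for every assignment. □

### 3.1 Packing the wires

We reduce the dimension by storing $b$ wires in each symbol. By Lemma 1, a large symbol is very expensive to read in comparison with how often it leaks. To compensate, we mask the wires with a small number of extra bits, using a unique-neighbor construction as in [25].

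Let $q=2^b$, $g=sq^2$ and $M=\lceil W/b\rceil$. We introduce $M$ *mask* bits and assign a triple of masks to each wire, so that:

- each mask lies in at most $6b$ triples;
- for any $e\le gb$ wires, at least $e$ masks lie in exactly one of their triples.

We choose the triples greedily. At any time, at least $M/2$ masks lie in fewer than $6b$ triples. Only $O(1)$ masks can be reached from a given mask by a chain of at most $gb$ triples. So we can pick three masks, each in fewer than $6b$ triples, no two of which are joined by such a chain.

To verify the second property, insert any $e\le gb$ triples in their order of creation. Each joins three distinct connected components, so together they cover more than $2e$ masks. They have $3e$ incidences in total, so more than $e$ masks are covered exactly once.

We add to each wire the three masks in its triple. We then group the masked wires into $M$ blocks of $b$ bits, padding with zeros. The result is a *word* with $d=2M$ positions: $M$ *data symbols* in $\{0,\dots,q-1\}$ and $M$ *mask symbols* in $\{0,1\}$. We have $d=\Theta(N)$ and

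$$d\le 60s^3\Delta N/b.\tag{1}$$

Every word determines values for the wires. Each check therefore becomes a condition on at most $9+27=36$ positions, and each position is involved in $O(1)$ checks. The *honest word* uses the honest wires and independent uniform masks.

**Lemma 4.** *Let $T$ be a set of at most $g$ positions, fewer than $s$ of which are masks. The honest word restricted to $T$ has the same distribution for all assignments that satisfy the clauses owning a wire stored in $T$.*

*Proof.* Start with the set $E$ of wires stored in $T$, so that $|E|\le gb$. If $|E|\ge s$, then some mask outside $T$ lies in the triple of exactly one wire of $E$. The masked value of this wire is uniform, and independent of the other masked wires of $E$ together with the masks in $T$. We remove the wire from $E$ and repeat.

We stop with $|E|<s$. The remaining values are a function of the wires in $E$ and of independent masks, so Lemma 3 applies. □

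The overhead in (1) does not depend on $g$. This allows us to tolerate far more leaked data symbols than leaked masks.

## 4. Hiding an assignment in a mixture

Fix $0<\theta\le20^{-q^2}$. We encode mask symbols with parameter $\theta$ and data symbols with parameter $\theta^{1/q^2}$. In both cases, Lemma 1 gives $|\tilde K_a|\le\theta^{-2}$.

Suppose that the formula has a satisfying assignment $z$. Let $G_z$ be the distribution on $\mathbb{R}^d$ obtained by drawing the honest word and encoding its symbols independently, and let $P=G_z*\phi$. By Lemma 1, $G_z$ satisfies the hypothesis of Lemma 2, and we can sample $P$ as follows:

1. *Reveal* each mask position with probability $6\theta$ and each data position with probability $6\theta^{1/q^2}$, independently.
2. Draw the honest word $a$.
3. Draw coordinate $j$ from $\rho_{a_j}$ if $j$ is revealed, and from $\phi_2$ otherwise.

Only the revealed symbols matter, and we can usually generate them without $z$.

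The honest word is a function of independent *seeds*: the share vector of each variable, the cycle space element of each clause, and each mask. Call two positions adjacent if they depend on a common seed. This graph is determined by the construction alone and has degree $O(1)$. A *cluster* is a connected component of the subgraph induced by the revealed positions. It is *safe* if it has at most $g$ positions and fewer than $s$ masks.

We define the distribution $Q$ by replacing step 2 with the following step, carried out independently for each cluster:

2′. If the cluster is safe, find by exhaustive search an assignment satisfying the $O(1)$ clauses that own its wires, and draw its symbols honestly for that assignment. If the cluster is unsafe, or no such assignment exists, set its symbols to 0.

We can sample $Q$ from the formula alone, in time polynomial in $N$, $\log(1/\theta)$ and the number of digits required.

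**Lemma 5.** *If the formula is satisfiable, then for some $\tau=O(d\theta^s)$:*

1. *$P$ and $Q$ have a coupling in which the expected number of differing coordinates is at most $\tau$. In particular, $\mathrm{TV}(P,Q)\le\tau$.*
2. *$\mathrm{KL}(Q\|P)\le\tau$.*
3. *Both densities lie between $2^{-d}\phi_2$ and $(3/2)^d\phi_2$.*

*Proof.* Suppose that position $j$ lies in an unsafe cluster. Then it lies in a connected revealed set that has exactly $g$ positions, or has at most $g$ positions and at least $s$ masks. There are $O(1)$ connected sets of these kinds containing $j$. Each is revealed with probability at most $(6\theta^{1/q^2})^g$ or $(6\theta)^s$, and both quantities are $O(\theta^s)$. So the expected number of positions in unsafe clusters is $O(d\theta^s)$.

Condition on the revealed set. Distinct clusters use disjoint seeds, so both distributions are products over the clusters and the unrevealed positions. By Lemma 4, the factors agree except on unsafe clusters. This gives the coupling.

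On an unsafe cluster with $m$ positions, Lemma 1 bounds the ratio of the two densities by $3^m$. The second claim follows by convexity of relative entropy. The third follows directly from Lemma 1. □

### 4.1 Reading the assignment from a fit

For any $\mu\in\mathbb{R}^d$, draw a word by independently giving position $j$ the symbol $a$ with probability $K_a(\mu_j)$. Let $V(\mu)$ be the expected number of failed checks. Then $V=0$ on the support of $G_z$. If every assignment violates at least $U$ clauses, then $V\ge U$ everywhere. We call $\mu$ *good* if $V(\mu)\le U/2$.

Each check contributes $O(1)$ terms to $V$. Each term is a product of at most 36 factors $K_a(\mu_j)$ with distinct $j$. Replacing every $K_a$ by $\tilde K_a$ gives a function $\tilde V$ with

$$\tilde V*\phi=V.$$

Put $\kappa=C\theta^{-72}$ for a sufficiently large constant $C$. Then changing one coordinate changes $\tilde V$ by at most $\kappa$, and we also have $|\tilde V|\le d\kappa$ and $U\le d\kappa$. We define

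$$\Gamma=\frac{U^2}{d\kappa^2}\le d,\qquad \Gamma_0=\min(\Gamma,1),\qquad L=d+\log(1/\Gamma_0).$$

We will use McDiarmid's inequality [21]. For $x\sim N(\mu,I)$, real $\lambda$ and $t>0$, it gives

$$Ee^{\lambda(\tilde V(x)-V(\mu))}\le e^{\lambda^2d\kappa^2/8},\qquad \Pr[\pm(\tilde V(x)-V(\mu))\ge t]\le e^{-2t^2/(d\kappa^2)}.\tag{2}$$

The next lemma shows that a high likelihood cannot be reached without good centers, however many components are used.

**Lemma 6.** *Suppose that the formula is satisfiable and $\tau\le\Gamma/100$. Draw $n\ge e^{20L}$ independent data points from $Q$. With probability $1-o(1)$, every distribution $G$ with*

$$\ell(G*\phi)\ge\mathrm{OPT}-\Gamma/16$$

*gives probability at least $e^{-2L}$ to the good points.*

*Proof.* Let $\lambda=U/(d\kappa^2)$, so that $\lambda\kappa\le1$ and $|\lambda\tilde V|\le d$. Define

$$\psi(x)=\max(\|x\|^2-16L,0),\qquad \omega(x)=\frac{e^{-\lambda\tilde V(x)-\psi(x)}}{Q(x)},\qquad F(\mu)=\frac1n\sum_i\omega(x_i)\phi(x_i-\mu).$$

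We establish two estimates, each with probability $1-o(1)$.

1. *An upper bound on $F$.* Taking the expectation over the data,
$$EF(\mu)\le\int e^{-\lambda\tilde V(x)}\phi(x-\mu)\,dx.$$
This is always at most $e^d$. If $\mu$ is not good, then (2) bounds it by $e^{-\Gamma/2+\Gamma/8}=e^{-3\Gamma/8}$.

   By Lemma 5, $(2\pi)^{-d/2}\omega\le(2\sqrt2e)^de^{4L}\le e^{7L}$. The Gaussian kernel is positive definite, so $e^{-\|x-\mu\|^2/2}=\langle\Phi(x),\Phi(\mu)\rangle$ for unit vectors $\Phi(\cdot)$ in a Hilbert space. Thus $F(\mu)$ is the inner product of $\Phi(\mu)$ with an average of $n$ independent vectors of norm at most $e^{7L}$. Bounding the variance of this average gives
$$E\sup_\mu|F(\mu)-EF(\mu)|\le e^{7L}/\sqrt n\le e^{-3L}.$$
By Markov's inequality, the supremum is at most $e^{-2L}$ with probability $1-o(1)$.

2. *A lower bound on the average of $\log(\omega P)$.* We have
$$-\log(\omega P)=\log(Q/P)+\lambda\tilde V+\psi.$$
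Under $Q$, the first term has mean at most $\tau$. Since $E_P\tilde V=0$, the coupling in Lemma 5 bounds the mean of the second by $\lambda\kappa\tau\le\tau$. The sum of these two terms is bounded by $3d$ in absolute value. By Chebyshev's inequality, its average over the data is at most $2\tau+o(\Gamma)$ with probability $1-o(1)$.

   For the last term, $E_Qe^{\|x\|^2/8}\le(3/2)^d2^{d/2}\le e^d$. Hence $E_Q\psi\le8e^{d-2L}=o(\Gamma)$, and Markov's inequality applies. Altogether, the average of $\log(\omega P)$ over the data is at least $-\Gamma/16$ with probability $1-o(1)$.

Assume both estimates. Let $p=G*\phi$ be as in the statement, and let $u$ be the probability that $G$ gives to the good points. By Jensen's inequality and $\mathrm{OPT}\ge\ell(P)$,

$$\log\int F\,dG\ \ge\ \frac1n\sum_i\log(\omega(x_i)p(x_i))\ \ge\ \ell(p)-\ell(P)-\frac{\Gamma}{16}\ \ge\ -\frac\Gamma8 .$$

On the other hand, $\int F\,dG\le ue^d+e^{-3\Gamma/8}+e^{-2L}$. Therefore

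$$ue^d\ \ge\ e^{-\Gamma/8}(1-e^{-\Gamma/4})-e^{-2L}\ \ge\ \left(\tfrac15e^{-d/8}-e^{-2d}\right)\Gamma_0\ \ge\ e^{-L},$$

and so $u\ge e^{-2L}$. □

## 5. Lower bounds

All of our lower bounds use the same reduction. Given a formula and a fitting algorithm, we proceed as follows:

1. Draw $n$ samples from $Q$.
2. Run the fitting algorithm for its allotted time. Reject unless it outputs an admissible mixture $G*\phi$.
3. Draw $n$ points from $G$ and evaluate $V$ at each to within $U/8$. Accept if some value is below $3U/4$.

The reduction never accepts a formula in which every assignment violates at least $U$ clauses. All sampling and evaluation can be done to the required precision with polynomial overhead.

In each application, $s$ is chosen independently of $b$, and the reduction takes time $e^{O(d)}$ with an exponent that is also independent of $b$. By (1), a large constant $b$ makes this time less than $2^{\sigma N}$. To obtain a contradiction, it therefore suffices to show that satisfiable formulas are accepted with probability at least $2/3-o(1)$.

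### 5.1 Samples from a mixture

**Theorem 1.** *Assume randomized ETH, and fix $c\ge1$ and $\gamma\in(0,1)$. Neither of the following algorithms exists.*

1. *An $O(k^c)$-time algorithm that is given $k$ and independent samples from any location mixture $P'$ with at most $k$ components in dimension $d\le\log k$, and outputs an admissible mixture $p$ with $\mathrm{TV}(p,P')\le k^{-\gamma}$.*
2. *An $O(n^c)$-time algorithm that is given $n$ independent samples from any location mixture with at most $n^\gamma$ components in dimension $d\le\log n$, and outputs an admissible mixture $p$ with $\ell(p)\ge\mathrm{OPT}-n^{-\gamma}$.*

*Proof.* For an integer $B$, we set

$$U=1,\qquad\theta=e^{-d},\qquad s=B,\qquad k=(30B)^d,\qquad n=\lceil e^{Bd/16}\rceil.$$

We choose $B$ large enough, in terms of $c$ and $\gamma$ alone, that

$$k^{c+1}\le n,\qquad k\le n^\gamma,\qquad k^{-\gamma}\le e^{-145d},\qquad n\ge e^{2920d}.$$

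Suppose that the formula is satisfiable. Lemma 2 gives a location mixture $P'$ with at most $k$ components and $\mathrm{TV}(P',P)\le e^{-Bd/8}$. Since $\tau=O(de^{-Bd})$, we have $n\,\mathrm{TV}(P',Q)=o(1)$. So the entire sample in step 1 is within total variation distance $o(1)$ of a sample from $P'$. Either algorithm therefore meets its guarantee with probability at least $2/3-o(1)$. We assume that it does.

1. For the first algorithm, $E_P\tilde V=0$ gives
$$E_GV=E_p\tilde V\le2d\kappa\,\mathrm{TV}(p,P)\le O(de^{72d})\left(e^{-145d}+e^{-Bd/8}\right)=o(1).$$
Since $V\ge0$, a point drawn from $G$ is good with probability $1-o(1)$.

2. For the second algorithm, $\Gamma=\Theta(e^{-144d}/d)$. Hence $n^{-\gamma}\le\Gamma/16$, $\tau\le\Gamma/100$ and $L\le146d$. Lemma 6 applies, so with probability $1-o(1)$ one of the $n$ points drawn from $G$ is good.

In both cases, the reduction accepts with probability at least $2/3-o(1)$. □

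### 5.2 Arbitrary and slightly perturbed data

With a gap in the formula, a mixture with no good centers is wrong in a constant fraction of the checks. This gives hardness at much larger errors.

**Theorem 2.** *Assume randomized Gap-ETH. For every integer $c\ge1$, there is a $\delta>0$ such that neither of the following algorithms exists.*

1. *An $O(n^c)$-time algorithm that is given any $n$ points with $O(\log n)$-bit rational coordinates in dimension $d\le\log n$, and outputs an admissible mixture $p$ with $\ell(p)\ge\mathrm{OPT}-\delta\log n$.*
2. *An $O(k^c)$-time algorithm that is given $k$ and independent samples from any distribution $Q$ in dimension $d\le\log k$ that is within total variation distance $(\log k)^{-c}$ of a location mixture with at most $k$ components, and outputs an admissible mixture $p$ with $\mathrm{TV}(p,Q)\le0.99$.*

*Proof.* Now $U=\zeta N$, so $\Gamma=\Theta(d\theta^{144})$. Suppose that the formula is satisfiable.

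1. We take $s=145$ and $n=\lceil e^{20d}\rceil$, and fix $b$ as described above. Since $\tau=O(d\theta^{145})$, a sufficiently small constant $\theta$ gives $\tau\le\Gamma/100$. Then $\Gamma=\Omega(d)$ and $L=d$. We choose a constant $\delta\le1$ with $\delta\log n\le\Gamma/20$.

   We round the samples to multiples of $1/n$ before passing them to the algorithm. With probability $1-o(1)$, their coordinates then have $O(\log n)$ bits.

   To bound the effect of rounding, let $p=G*\phi$ and $R(x)=-\log(p(x)/\phi(0))$. If $G_x$ is the posterior distribution of $\mu$ given $x$, then
$$R(x)=\mathrm{KL}(G_x\|G)+\tfrac12E_{G_x}\|x-\mu\|^2\ge\tfrac12\|\nabla R(x)\|^2.$$
So $\sqrt{2R}$ is 1-Lipschitz, and rounding changes its root mean square over the data by at most $\sqrt d/n$. Placing one component at each data point shows that $\mathrm{OPT}\ge\log\phi(0)-\log n$. Hence the average of $R$ is at most $2\log n$ for every mixture within $\log n$ of optimal. For such mixtures, passing between the two data sets changes $\ell$ by $o(1)$.

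   A successful output is therefore within $\Gamma/20+o(1)\le\Gamma/16$ of optimal on the unrounded data. Lemma 6 shows that step 3 then finds a good point, except with probability $o(1)$.

2. We take $\theta=d^{-1/288}$, $s=288(c+2)$, $k=480^d$ and $n=k^{c+1}$. Then $\Gamma=\Theta(\sqrt d)$ and $\tau=O(d^{-c-1})$. By Lemma 2 with $B=16$, the distribution $Q$ is a valid input.

   Consider the event $A=\{\tilde V\le U/4\}$. By (2), $P(A)\ge1-e^{-\Gamma/8}$, so $Q(A)=1-o(1)$. A successful output thus has $p(A)\ge0.01-o(1)$. But if $\mu$ is not good, then (2) shows that $N(\mu,I)$ gives $A$ probability at most $e^{-\Gamma/8}$. So $G$ gives probability at least $0.01-o(1)$ to the good points.

In both cases, the reduction accepts with probability at least $2/3-o(1)$. □

## 6. Polynomial-time algorithms

In this section, we show that the first part of Theorem 2 has the right order of error, and that it depends on the exact value of the floor. We use the sampling idea of Inaba, Katoh and Imai [14]. Running times count arithmetic operations, including exponentials and Gaussian samples.

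**Theorem 3.** *Let $x_1,\dots,x_n\in\mathbb{R}^d$ be arbitrary, with $n\ge2$, and let $\delta,\eta,\epsilon\in(0,1/2]$.*

1. *In time $d\,n^{O(1/\delta)}$, we can find a location mixture $p$ with $\ell(p)\ge\mathrm{OPT}-\delta\log n$.*
2. *In time $d\,n^{O(1/\eta)}\epsilon^{-O(1)}$, we can find, with probability $2/3$, a mixture $p$ with all covariances equal to $(1-\eta)I$ and $\ell(p)\ge\mathrm{OPT}-\epsilon$.*

*Proof.* Both algorithms list candidate centers and then optimize the weights. For $m$ fixed components, $t$ EM updates of the weights from a uniform start come within $(\log m)/t$ of the best average log-likelihood [4]. So we only need a short list that supports a good mixture.

Let $p^*=\sum_j\pi_jN(\mu_j,I)$ be optimal. Its optimality condition [19] is

$$\frac1n\sum_i\frac{\phi(x_i-\mu)}{p^*(x_i)}\le1\quad\text{for all }\mu,\text{ with equality at each }\mu_j.\tag{3}$$

Let $X$ be a uniformly random data point, and draw $J$ from its posterior distribution over components. The value and the gradient of the left side of (3) at $\mu_j$ give $\Pr[J=j]=\pi_j$ and $\mu_j=E[X\mid J=j]$. With $D=E\|X-\mu_J\|^2$, and writing $\mathcal I$ for mutual information, we have

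$$\mathrm{OPT}=\log\phi(0)-\mathcal I(X;J)-D/2.$$

Since $\mathrm{OPT}\ge\log\phi(0)-\log n$, it follows that $D\le2\log n$.

Let $Y$ be the average of $r$ fresh independent draws from the distribution of $X$ given $J$. Then $\mathcal I(X;Y)\le\mathcal I(X;J)$ and $E\|X-Y\|^2=(1+1/r)D$. The distribution $G$ of $Y$ is supported on the at most $n^r$ averages of $r$ data points. By Jensen's inequality, for every $v>0$,

$$\begin{aligned}\ell(G*\phi_v)&\ge\log\phi_v(0)-\mathcal I(X;Y)-\frac{E\|X-Y\|^2}{2v}\\&\ge\mathrm{OPT}-\frac d2\log v-\frac D2\left(\frac{1+1/r}{v}-1\right).\end{aligned}\tag{4}$$

Taking $v=1$ and $r=\lceil2/\delta\rceil$ proves the first claim. For the second, there are two cases.

1. $d\ge8\log n$. We take $v=1-\eta$ and $r=\lceil1/\eta\rceil$. The right side of (4) is then at least $\mathrm{OPT}+\eta d/2-4\eta\log n\ge\mathrm{OPT}$.

2. $d<8\log n$. Let $G'=\sum_j\pi_jN(\mu_j,\eta I)$, so that $G'*\phi_{1-\eta}=p^*$. Applying (3) at $\mu=x_i$ gives $p^*(x_i)\ge\phi(0)/n$. Equality at $\mu_j$ then gives $\sum_ie^{-\|x_i-\mu_j\|^2/2}\ge1$, so each $\mu_j$ is within $\sqrt{2\log n}$ of a data point.

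   Let $H=\frac1n\sum_iN(x_i,I)$. The inequality $\frac12\|y-x_i\|^2\le\|y-\mu_j\|^2+\|\mu_j-x_i\|^2$ shows that the density ratio $G'/H$ is at most $n^3\eta^{-d/2}$.

   We draw $n^{O(\log(1/\eta))}/\epsilon^2$ candidates from $H$. For the analysis, weight them by $G'/H$. This gives unbiased estimates of the total mass 1 and of each $p^*(x_i)$. Each summand is at most $n^4(2/\eta)^{d/2}$ times its mean. By Chebyshev's inequality, with probability $2/3$ all $n+1$ estimates have relative error at most $\epsilon/8$. After normalizing, these weights give a mixture with $\ell\ge\mathrm{OPT}-\epsilon/2$. □

## Appendix A. Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Since $e^{-\pi^2/h^2}=\theta$, Poisson summation gives, for all real $y$ and $v>0$,

$$\left|\,h\sum_{\mu\in h(\mathbb{Z}+a/r)}\phi_v(\mu-y)-1\right|\le2\sum_{j\ge1}\theta^{2vj^2}.\tag{5}$$

The right side is at most $2.2\theta$ for $v=1/2$, and at most $0.11\theta$ for $v\ge1$.

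We have $\phi(\mu)\phi(x-\mu)=\phi_2(x)\phi_{1/2}(\mu-x/2)$. Applying (5) to the sum of these terms and to the normalizing constant of $\nu_a$, we get

$$\nu_a*\phi=(1+e_a)\phi_2,\qquad|e_a(x)|\le3\theta.$$

Both $\nu_a*\phi$ and $\phi_2$ integrate to 1, so $\rho_a=(1+e_a/(6\theta))\phi_2$ is a probability density with the stated bounds. Also $\phi(\mu)e^{\mu^2/4}=\sqrt2\,\phi_2(\mu)$, so (5) gives $E_{\nu_a}e^{\mu^2/4}\le2$.

For the second part, we use the Fejér kernel

$$K_a(\mu)=\frac1{r^2}\left|\sum_{j=0}^{r-1}e^{2\pi ij(\mu/h-a/r)}\right|^2.$$

It is non-negative and equals 1 on $h(\mathbb{Z}+a/r)$. Summing over $a$ cancels the cross terms and leaves 1.

The function $K_a$ is a convex combination of functions $\cos(\xi(\mu-ha/r))$ with $|\xi|\le2\pi(r-1)/h$. Convolution with $\phi$ multiplies such a function by $e^{-\xi^2/2}$. We therefore obtain $\tilde K_a$ by multiplying each term by $e^{\xi^2/2}\le\theta^{-2(r-1)^2}$. □

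*Proof of Lemma 2.* Let $G_1$ be $G$ conditioned on $\|\mu\|^2\le Bd$. By Markov's inequality, $\mathrm{TV}(G,G_1)\le2^de^{-Bd/4}$.

Put $D=8Bd$. By Carathéodory's theorem, some distribution $G_2$ on the same ball has the same moments as $G_1$ up to degree $D$, and its number of atoms is at most

$$\binom{D+d}{d}\le(e(8B+1))^d\le(30B)^d.$$

In the Hermite expansion

$$\frac{\phi(x-\mu)}{\phi(x)}=\sum_{j\ge0}H_j(x,\mu),$$

the term $H_j$ is a homogeneous polynomial of degree $j$ in $\mu$. Its norm in $L^2(\phi)$ is $\|\mu\|^j/\sqrt{j!}$. For $j>D$ and $\mu$ in the ball, this is at most $(eBd/j)^{j/2}\le e^{-j/2}$. The terms with $j\le D$ have the same average under $G_1$ and $G_2$. Therefore

$$\mathrm{TV}(G_1*\phi,G_2*\phi)\le\sum_{j>D}e^{-j/2}\le2e^{-4Bd}.$$

For $B\ge16$, the two errors sum to at most $e^{-Bd/8}$. □
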